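\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\Re{\operatorname{Re}}
\def\ii{{\rm i}}
\def\eps{\varepsilon}
\def\cV{{\cal V}}
\def\cP{{\cal P}}
\def\cE{{\cal E}}

\begin{document}

\begin{frontmatter}

\title{Long-Term Online Prediction against Linear Dynamical Systems without a Spectral Gap:\\
Polylogarithmic Regret in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study forecasting $d$ steps ahead under the square loss when the pool of experts consists of all linear dynamical systems of order $n$ with spectral radius at most one. This pool contains the ARIMA predictors and the steady-state Kalman filters. Aggregating a net of the pool takes time exponential in $n$, and the known efficient algorithms with polylogarithmic regret restrict the eigenvalues, by a spectral gap or by requiring them to be real. We construct a deterministic polynomial-time algorithm whose adversarial regret over $T$ steps is $O(dn\ln^7(TH))$ for any fixed number of inputs, where $H$ bounds the gain of the system. The eigenvalues may be complex or repeated, and they may lie on the unit circle. An $\Omega(dn)$ lower bound shows that the result is optimal up to the logarithmic factor. As an application, we obtain regret $O(dn^5\ln^7T)$ uniformly over all ARIMA models of order $n$. The algorithm tests its errors against sliding-window Fourier coefficients of the data and of its own forecasts. The analysis rests on an analytic partition of unity.
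\end{abstract}

\end{frontmatter}

\section{Introduction}

Forecasts of energy load, traffic or demand are needed many steps ahead, and a large part of them is produced by linear recursions. Exponential smoothing, ARIMA predictors \cite{BJ} and the steady-state Kalman filter \cite{Kal} all keep a hidden state, update it linearly, and read the forecast from it. Trends and seasonal effects give such a predictor a long memory. The eigenvalues of its transition matrix are then close to the unit circle, and in the seasonal case they are complex.

Prediction with expert advice \cite{CBL,V98} allows us to compete with these predictors without a stochastic model of the data. A long-term forecast is a forecast with delayed feedback \cite{WO,JGS}. Korotin, V'yugin and Burnaev \cite{KVB} adapted Vovk's aggregating algorithm to combine the current and outdated forecasts of $N$ given models, such as ARIMA models, for $d$ steps ahead. Their regret is $O(d\ln(NT))$. The guarantee is only as good as the $N$ models chosen in advance, and the running time is proportional to $N$. One would like to compete with \emph{every} linear predictor of order $n$. The loss is not convex in the parameters of such a predictor, and a net of the parameter space has size exponential in $n$. We ask whether polylogarithmic regret against the whole class can be achieved in time polynomial in $n$ and $T$.

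Earlier work follows two main routes. The first replaces the predictor by a long autoregression and applies online linear regression, for which logarithmic regret is known both without delay \cite{V01} and with it \cite{QEZ}. Anava et al.\ \cite{AHMS} did this for ARMA models whose moving-average coefficients have absolute sum bounded away from one. Kalman filters are treated in \cite{KMTM,GLSZZ,TP}. If the predictor has spectral radius $\varrho$, this route uses about $\ln T/(1-\varrho)$ lags, and the polylogarithmic bounds deteriorate as the spectral gap $1-\varrho$ closes.

The second route is spectral filtering \cite{HSZ}, which needs no gap when the transition matrix is symmetric. Rashidinejad, Jiao and Russell \cite{RJR} used it to obtain polylogarithmic regret on Gaussian data against Kalman filters with real eigenvalues. They also showed that no low-dimensional linear space of filters approximates the class once complex eigenvalues are allowed. For complex eigenvalues, the bound of Hazan et al.\ \cite{HLSZZ} is $\tilde O(\sqrt T)$ plus a multiple of the total energy of the noise. Marsden and Hazan \cite{MH} obtain sublinear regret when the eigenvalues are close to the real axis. To the best of our knowledge, the question above has been open even for $d=1$ and Gaussian data.

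We answer it affirmatively in two scenarios. In the first, the learner receives arbitrary bounded $p$-dimensional signals and predicts arbitrary bounded outcomes. Our algorithm has regret
\[
O\big(d(p+1)\,n\ln^7((p+2)TH)\big)
\]
against all systems of order $n$ with spectral radius at most one and gain at most $H$. It does not need to know $n$. The factor $d(p+1)n$ cannot be improved by any algorithm, efficient or not. In the second scenario, which is the interval forecasting of \cite{KVB}, the learner predicts the next $d$ values of a time series, and we compete with all ARIMA models of order $n$.

The idea is as follows. Let $x$ be the signal, $h$ the filter of an expert, and $\gamma$ the sequence of the learner's forecasts. The regret is small if the learner's errors are nearly uncorrelated with the discrepancy $h*x-\gamma$. We construct causal filters $\beta_v$ which sum approximately to the identity, so that
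\begin{equation}\label{idea}
h*x-\gamma\approx\sum_v\big((\beta_v*h)*x-\beta_v*\gamma\big).
\end{equation}
Each $\beta_v$ passes one band of frequencies and suppresses the modes of $h$ that are slow on one time scale. As a result, each term of (\ref{idea}) lies in a space of small dimension, taken from a list of polynomial length which does not depend on $h$. By causality, the terms are not much larger than their sum, however ill-conditioned the data are. So the learner only has to keep its errors uncorrelated with each space separately, and it never searches for the eigenvalues.

Several ingredients are known. The decorrelation is done by defensive forecasting \cite{VTS,CKZV} with the Gaussian mixtures used in self-normalized inequalities \cite{APS}. The delay is handled by residue classes, as in \cite{WO,KVB}. Regression on one's own past forecasts or residuals is the idea of extended least squares, which has been analyzed for stochastic data under a positive-real condition \cite{LW}. Filters with a sparse spectrum were used for denoising the solutions of linear recurrences in \cite{OHJN,Ost}. Our partition is in the spirit of the analytic partitions of unity of Bourgain and Kislyakov \cite{Bou,Kis}, and its cutoff function is a rational analogue of a polynomial of Hal\'asz \cite{Hal}. The new elements are the splitting (\ref{idea}) and the bound on its total dimension, which is linear in $n$.

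Section~\ref{prel} defines the protocol and the experts. Section~\ref{alg} presents the algorithm, the regret bound (Theorem~\ref{main}) and the lower bound (Theorem~\ref{lower}). Section~\ref{series} applies the results to time series. The partition of unity is constructed in \ref{aux}.

\section{Preliminaries}\label{prel}

Fix integers $T\ge4$, $1\le d\le T$ and $p\ge0$. At step $t=1,\dots,T$ the learner receives a signal $(x^1_t,\dots,x^p_t)\in[-1,1]^p$ and issues a forecast $\gamma_t\in[-1,1]$. The corresponding outcome $y_t\in[-1,1]$ is revealed at the beginning of step $t+d$. The signals may include past outcomes, and the data may be chosen adversarially. The regret with respect to an expert with forecasts $f_1,\dots,f_T$ is
\[
R_T=\sum_{t=1}^T(y_t-\gamma_t)^2-\sum_{t=1}^T(y_t-f_t)^2 .
\]

We add a channel $x^0$ with $x^0_1=1$ and $x^0_t=0$ for $t>1$. An \emph{expert of order $n\ge1$} is a tuple of rational functions with real Taylor coefficients,
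\begin{equation}\label{expert}
h^i(z)=\sum_{l\ge0}h^i_lz^l=\frac{P^i(z)}{\prod_{\nu=1}^n(1-a_\nu z)},\qquad i=0,\dots,p,
\end{equation}
where $\deg P^i\le n$, and the \emph{eigenvalues} $a_\nu$ are complex numbers with $|a_\nu|\le1$. Its forecasts are
\[
f_t=\sum_{i=0}^p\sum_{l=0}^{t-1}h^i_lx^i_{t-l}.
\]
We do not require that $f_t\in[-1,1]$.

This definition covers every system
\[
s_t=As_{t-1}+Bx_t,\qquad f_t=c's_t+b'x_t
\]
with $s_t\in\mathbb R^n$, $x_t=(x^1_t,\dots,x^p_t)'$, and spectral radius of $A$ at most one. Indeed, the denominator is $\det(I-zA)$, the initial state enters through $h^0(z)=c'(I-zA)^{-1}As_0$, and $h^i(z)=c'(I-zA)^{-1}B_i+b_i$ for $i\ge1$.

The \emph{gain} of the expert is
\[
\max_{0\le i\le p}\ \max_{|z|\le1-1/T}|h^i(z)|.
\]
It is finite for every expert, and only its logarithm will appear in the bounds. For example, if $|h^i_l|\le\kappa$ for all $i$ and $l$, the gain is at most $\kappa T$. If $|h^i_l|\le\kappa(l+1)^{r-1}$, as for Jordan blocks of size $r$ on the unit circle, it is at most $\kappa(r-1)!\,T^r$. Conversely, if the gain is at most $H$, Cauchy's estimate gives
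\begin{equation}\label{coef}
|h^i_l|\le4H\qquad\mbox{for }l\le T.
\end{equation}

For a function $u$ on the unit circle, $\|u\|_2$ is its norm with respect to the uniform probability measure, and $[u]_t$ is its Fourier coefficient at $z^t$. For vectors and finite sequences, $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants, which may differ from line to line. Running time is the number of arithmetic operations, comparisons and evaluations of elementary functions on real numbers.

\section{Algorithm for Competing with All Linear Systems}\label{alg}

We begin by deriving the algorithm. Put $g_t=(y_t-\gamma_t)/2\in[-1,1]$, and let $\xi_t=f_t-\gamma_t$ be the discrepancy between an expert and the learner. Then
\begin{equation}\label{ident}
R_T=4\sum_{t=1}^Tg_t\xi_t-\|\xi\|^2 .
\end{equation}
Our goal is therefore to bound $\sum_tg_t\xi_t$ by a small multiple of $\|\xi\|$. The algorithm enforces such a bound for a family of simpler sequences.

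{\bf Sliding windows and bands.} The parameter of the algorithm is a power of two $m\ge8$. Put
\[
\eps=e^{-m},\qquad K=\lceil\log_2T\rceil,\qquad q=1-2/T .
\]
For $k=1,\dots,K$ define the window length $M_k=2^{k+1}m$ and the root of unity $\omega_k=e^{2\pi\ii/M_k}$. Note that $M_K\le4mT$ and $q^{-T}\le16$.

We regard the learner's own forecasts as one more channel, $x^{p+1}_t=\gamma_t$. All channels vanish for $t\le0$. The weighted Fourier coefficients of the sliding windows are
\begin{equation}\label{dft}
Z^i_t(k,j)=\sum_{l=0}^{M_k-1}(q\omega_k^j)^{-l}x^i_{t-l},\qquad 0\le i\le p+1,\quad j\in\mathbb Z/M_k\mathbb Z .
\end{equation}
They satisfy $|Z^i_t(k,j)|\le16T$.

A \emph{band} is a pair $v=(k,J)$, where $J$ is a nonempty set of cyclically consecutive residues modulo $M_k$. Its width is $|v|=|J|$. A band is \emph{standard} if $J=\{ab,\dots,(a+2)b-1\}$ for an integer $a$ and some $b\in\{1,2,4,\dots,M_k/2\}$. The number $N$ of standard bands is at most $16mT$. Every band is contained in a standard band with the same $k$ and at most four times its width.

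For a standard band $v=(k,J)$, let $\psi_{v,t}$ be the vector of the real and imaginary parts of $Z^i_t(k,j)$ for $0\le i\le p+1$ and $j\in J$. Its dimension is $D_v=2(p+2)|v|$. This vector depends on the current forecast through the term $l=0$ of (\ref{dft}). We write $\psi_{v,t}(\gamma)$ for its value when $\gamma_t$ is replaced by a candidate $\gamma$.

{\bf Choice of the forecast.} For a vector $s$ and a positive semidefinite matrix $V$ put
\begin{equation}\label{mix}
\cE(s,V)=E_\theta\,e^{\theta's-\theta'V\theta/2}
=\frac{\exp\big(\frac12s'(\eps I+V)^{-1}s\big)}{\sqrt{\det(I+V/\eps)}},
\end{equation}
where $\theta$ is a centered Gaussian vector with covariance $I/\eps$. Define
\begin{equation}\label{stat}
s_{v,t}=s_{v,t-d}+g_t\psi_{v,t},\qquad V_{v,t}=V_{v,t-d}+\psi_{v,t}\psi_{v,t}',
\end{equation}
with zero values for $t\le0$. Let
\[
W_t=\frac1N\sum_v\cE(s_{v,t},V_{v,t}),
\]
where the sum is over the standard bands. At step $t$ the learner knows $y_{t-d}$, so it can compute
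\[
W_t(\gamma,g)=\frac1N\sum_v\cE\big(s_{v,t-d}+g\psi_{v,t}(\gamma),\ V_{v,t-d}+\psi_{v,t}(\gamma)\psi_{v,t}(\gamma)'\big).
\]
We have $W_t=W_t(\gamma_t,g_t)$. By (\ref{mix}), $W_t(\gamma,g)$ is convex in $g$. Since $\cosh u\le e^{u^2/2}$, it also satisfies
\begin{equation}\label{avg}
\tfrac12\big(W_t(\gamma,1)+W_t(\gamma,-1)\big)\le W_{t-d}.
\end{equation}
The learner chooses $\gamma$ to balance the two terms on the left. Put
\[
\Delta_t(\gamma)=\ln W_t(\gamma,1)-\ln W_t(\gamma,-1).
\]
This is a continuous function of $\gamma$.

\medskip

{\bf Algorithm 1}
{\small
\medskip\hrule\hrule\medskip

\noindent Set $s_{v,t}=0$ and $V_{v,t}=0$ for all standard bands $v$ and all $t\le0$.

\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item If $t>d$, receive $y_{t-d}$ and compute $s_{v,t-d}$ and $V_{v,t-d}$ by (\ref{stat}).
\item Receive the signal and compute the affine maps $\gamma\mapsto\psi_{v,t}(\gamma)$.
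\item {\bf IF} $\Delta_t(1)\ge0$ {\bf THEN} issue $\gamma_t=1$.\\
{\bf ELSE IF} $\Delta_t(-1)\le0$ {\bf THEN} issue $\gamma_t=-1$.\\
{\bf ELSE} find by bisection, and issue, a point $\gamma_t\in[-1,1]$ with $|\Delta_t(\gamma_t)|\le1/T$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

\begin{lemma}\label{tests}
Let $m\ge\ln T$. For every standard band $v$ and every $\theta\in\mathbb R^{D_v}$,
\[
\sum_{t=1}^Tg_t\,\theta'\psi_{v,t}\le\sqrt{CdmD_v}\,
\Big(\sum_{t=1}^T(\theta'\psi_{v,t})^2+d\eps\|\theta\|^2\Big)^{1/2}.
\]
\end{lemma}
{\it Proof}. By convexity and (\ref{avg}),
\[
W_t\le W_{t-d}+\frac{g_t}2\big(W_t(\gamma_t,1)-W_t(\gamma_t,-1)\big).
\]
We have $g_t\le0$ if $\gamma_t=1$, and $g_t\ge0$ if $\gamma_t=-1$. Hence $W_t\le W_{t-d}$ in the first two cases of item 3. In the third case,
\[
W_t\le\max_\pm W_t(\gamma_t,\pm1)\le e^{1/T}\min_\pm W_t(\gamma_t,\pm1)\le e^{1/T}W_{t-d}.
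\]
Since $W_t=1$ for $t\le0$, we get $W_t\le e$ and $\cE(s_{v,t},V_{v,t})\le eN$ for all $t\le T$. The diagonal entries of $V_{v,t}$ are at most $256T^3$. So (\ref{mix}) and Hadamard's inequality give
\[
s_{v,t}'(\eps I+V_{v,t})^{-1}s_{v,t}\le2\ln(eN)+D_v\ln(1+256T^3/\eps)\le CmD_v .
\]
Therefore $\theta's_{v,t}\le\sqrt{CmD_v}\,(\theta'V_{v,t}\theta+\eps\|\theta\|^2)^{1/2}$. Sum this over $t=T-d+1,\dots,T$ and apply the Cauchy--Schwarz inequality. $\triangle$

\begin{theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Let $H\ge1$ and $\Lambda=\ln((p+2)TH)$, and let $m$ be the least power of two with $m\ge C_0\Lambda$. Then for all signals and outcomes, all $n\ge1$, and every expert of order $n$ and gain at most $H$, Algorithm~1 satisfies
\begin{equation}\label{bound}
R_T\le Cd(p+1)\,n\,\Lambda^4\ln^3T .
\end{equation}
Each step of the algorithm takes time $O((p+1)^2T^2\Lambda^3)$.
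\end{theorem}
{\it Proof}. Call a quantity \emph{negligible} if its absolute value is at most
\[
(m(p+2)TH)^c\,e^{-m}
\]
for an absolute constant $c$ independent of $C_0$. We write $\approx$ for equality up to a negligible term. Only finitely many constants $c$ occur below, so for $C_0$ large enough all negligible quantities in the proof are at most one.

\emph{The partition.} Put $h^{p+1}=-1$, which also has the form (\ref{expert}). For $0\le i\le p+1$ define
\[
\tilde h^i(z)=h^i(qz),\qquad X^i(z)=\sum_{t=1}^Tq^tx^i_tz^t,\qquad \Xi(z)=\sum_{t=1}^Tq^t\xi_tz^t .
\]
By the definition of $\xi_t$,
\begin{equation}\label{cong}
\sum_{i=0}^{p+1}\tilde h^iX^i-\Xi\quad\mbox{is a power series divisible by }z^{T+1}.
\end{equation}
On the unit circle, $|X^i|\le T$, and $|\Xi|\le4(p+2)HT^2$ by (\ref{coef}). Since $q(1+2^{-K})\le1-1/T$, we have $|\tilde h^i(z)|\le H$ for $|z|\le1+2^{-K}$.

For a band $v=(k,J)$, let $\cP_v$ be the space of complex polynomials of degree less than $M_k$ which vanish at $\omega_k^j$ for all $j\notin J$. Apply Lemma~\ref{split} of \ref{aux} to the points $qa_1,\dots,qa_n$. It gives a set $\cV$ of at most $8mT$ bands and functions $\varphi_v$ on the unit circle such that
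\begin{equation}\label{part}
\sum_{v\in\cV}|v|\le Cnm^3K^2,\qquad
\sum_{v\in\cV}\varphi_v\approx1,\qquad
\sum_{v\in\cV}|\varphi_v|^2\le36K .
\end{equation}
It also gives polynomials $h^i_v\in\cP_v$ for which $\|h^i_v-\tilde h^i\varphi_v\|_2$ is negligible. Define
\[
\eta_{v,t}=q^{-t}\Re\Big[\sum_{i=0}^{p+1}h^i_vX^i\Big]_t,\qquad 1\le t\le T .
\]

\emph{Each sequence $\eta_v$ is covered by Lemma~\ref{tests}.} Let $v=(k,J)$. By discrete Fourier inversion, the coefficient of $h^i_v$ at $z^l$ is $M_k^{-1}\sum_{j\in J}h^i_v(\omega_k^j)\omega_k^{-jl}$ for $0\le l<M_k$. Hence
\[
\eta_{v,t}=\Re\sum_{i=0}^{p+1}\sum_{j\in J}\frac{h^i_v(\omega_k^j)}{M_k}\,Z^i_t(k,j)=\theta_v'\psi_{\bar v,t},
\]
where $\bar v$ is a standard band containing $v$ with $|\bar v|\le4|v|$, and $\theta_v$ does not depend on $t$. By Parseval's identity,
\[
\|\theta_v\|^2\le\sum_i\|h^i_v\|_2^2\le C(p+2)KH^2 .
\]
Thus $d\eps\sum_v\|\theta_v\|^2$ is negligible.

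\emph{The sequences $\eta_v$ split the discrepancy.} Put $\beta_v=-h^{p+1}_v$. Then $\|\beta_v-\varphi_v\|_2$ is negligible, and so is $\|h^i_v-\tilde h^i\beta_v\|_2$. For $1\le t\le T$ we obtain
\[
\Big[\sum_ih^i_vX^i\Big]_t\approx\Big[\beta_v\sum_i\tilde h^iX^i\Big]_t=[\beta_v\Xi]_t\approx[\varphi_v\Xi]_t .
\]
The equality in the middle follows from (\ref{cong}), because $\beta_v$ contains no negative powers of $z$. This is where causality is used. Now (\ref{part}), Bessel's inequality, and the bounds $q^{-t}\le16$ and $\|\Xi\|_2\le\|\xi\|$ give
\[
\sum_{v\in\cV}\eta_{v,t}\approx\xi_t,\qquad
\sum_{v\in\cV}\|\eta_v\|^2\le C\sum_{v\in\cV}\|\varphi_v\Xi\|_2^2+1\le CK\|\xi\|^2+1 .
\]

\emph{The regret.} Apply Lemma~\ref{tests} to each pair $(\bar v,\theta_v)$, and then the Cauchy--Schwarz inequality:
\begin{align}
\sum_{t=1}^Tg_t\xi_t
&\le1+\sum_{v\in\cV}\sum_{t=1}^Tg_t\eta_{v,t}\nonumber\\
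&\le1+\Big(Cdm(p+2)\sum_{v\in\cV}|v|\Big)^{1/2}\big(CK\|\xi\|^2+2\big)^{1/2}\nonumber\\
&\le\sqrt{Q(\|\xi\|^2+1)},\qquad Q=Cd(p+1)nm^4K^3 .\label{master}
\end{align}
By (\ref{ident}), $R_T\le4\sqrt{Q(\|\xi\|^2+1)}-\|\xi\|^2\le4Q+1$. This proves (\ref{bound}).

\emph{The running time.} The coefficients (\ref{dft}) are computed by the fast Fourier transform. The inverses and determinants in (\ref{mix}) are maintained by rank-one updates. An update of the statistics, or one evaluation of $\Delta_t$, then costs $O(\sum_vD_v^2)$. For each $k$ there are at most $M_k/b$ standard bands of width $2b$, so this cost is $O((p+1)^2m^2T^2)$.

All the inverse matrices have norm at most $1/\eps$. Hence the logarithm of each term of $W_t(\gamma,\pm1)$ has a derivative in $\gamma$ bounded by a fixed polynomial in $T$, $D_v$ and $1/\eps$. It follows that $\Delta_t$ is $e^{O(m)}$-Lipschitz, and the bisection stops after $O(m)$ evaluations. $\triangle$

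\medskip

If a bound on $n$ is known, then by (\ref{part}) the bands wider than $Cnm^3K^2$ can be omitted. The cost of a step drops to $(p+1)^2nT\Lambda^{O(1)}$.

Knowledge of $H$ is not needed either. Run one copy of Algorithm~1 for each power of two $8\le m\le8T$, and combine the copies by the aggregating algorithm, separately on each residue class modulo $d$. The square loss on $[-1,1]$ is $\frac12$-mixable \cite{V01}, so this adds at most $2d\ln(1+\log_2T)$ to the regret. If an expert requires $m>8T$, then (\ref{bound}) is trivial because $R_T\le4T$. Thus one polynomial-time algorithm satisfies (\ref{bound}) for all $n$ and $H$ simultaneously.

{\bf Other loss functions.} The proof of (\ref{master}) used only that $|g_t|\le1$, and that $g_t\gamma_t\le0$ when $|\gamma_t|=1$. Let a loss function be convex and $G$-Lipschitz in $\gamma\in[-1,1]$. Take for $-Gg_t$ a subgradient at $\gamma_t$ of absolute value at most $G$, and replace $g_t$ by zero if $|\gamma_t|=1$ and $g_t\gamma_t>0$. For an expert with forecasts in $[-1,1]$, this replacement does not decrease $g_t\xi_t$. So the regret against such an expert is at most $G\sqrt{Q(4T+1)}$. If the loss is $\alpha$-strongly convex, the regret is at most $G^2Q/(2\alpha)+\alpha/2$.

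{\bf Systems of unbounded order.} Spectral filtering has bounds independent of the order of a symmetric system. Algorithm~1 shares this property, and it also allows unknown complex phases.

\begin{corollary}\label{phases}
Let $\kappa\ge1$, and run Algorithm~1 with $H=2\kappa T$. Consider an expert of any order such that $h^i(z)=\sum_\nu c^i_\nu/(1-a_\nu z)$ with $\sum_\nu|c^i_\nu|\le\kappa$ for each $i$. If its eigenvalues lie on $r$ lines through the origin, then
\[
R_T\le Cd(p+1)\,r\ln^9((p+2)\kappa T).
\]
\end{corollary}
{\it Proof}. Add the conjugate lines. On each of the at most $4r$ resulting rays, mark the points of modulus $1-2^{-j}$ for $0\le j\le K+1$. For each eigenvalue $a$ there is a marked point $b$ with $|a-b|\le\frac12\max\{1-|b|,1/T\}$. For $|z|\le1-1/T$, the $l$th term of
\[
\frac1{1-az}=\sum_{l\ge0}\frac{(a-b)^lz^l}{(1-bz)^{l+1}}
\]
has modulus at most $2^{-l}T$. Keep the first $L$ terms for each eigenvalue, and take the real parts of the Taylor coefficients of the resulting functions. This gives an expert of order at most $4r(K+2)L$ and gain at most $2\kappa T$. By (\ref{coef}), its forecasts differ from $f_t$ by at most $8(p+1)\kappa T^22^{-L}$. Since $|f_t|\le(p+1)\kappa T$, some $L=O(\ln((p+2)\kappa T))$ makes the two cumulative losses differ by at most one. Apply Theorem~\ref{main}. $\triangle$

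\medskip

{\bf Lower bound.} The dependence of (\ref{bound}) on $d$, $p$ and $n$ is optimal up to the logarithmic factor, even with unlimited computation.

\begin{theorem}\label{lower}
Let $T\ge d(p+1)n$. For every learner, possibly randomized, there are signals, outcomes and an expert of order $n$ and gain at most $2T$ such that the expected regret is at least $d(p+1)n/5$.
\end{theorem}
{\it Proof}. Put $r=\lceil n/2\rceil$ and $L=(2r-1)d\le nd$. Divide the first $(p+1)L$ steps into segments $i=0,\dots,p$ of length $L$. Let the channel $x^i$ equal one at the first step of segment $i$ and zero elsewhere. Divide the segments into blocks of length $d$, and let all outcomes in a block equal one uniform random sign, independently across blocks. No outcome of a block is revealed before all its forecasts are made. So the learner's expected loss on each segment is at least $L$.

Let $\hat y_j$ be the unitary discrete Fourier coefficients of the outcomes in segment $i$. For $|j|<r$ we have $|j|d/L\le1/2$, and therefore
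\[
E|\hat y_j|^2=\frac1d\Big|\sum_{l=0}^{d-1}e^{2\pi\ii jl/L}\Big|^2\ge\frac{4d}{\pi^2}.
\]
Let $f^{(i)}$ be the $L$-periodic sequence with coefficients $w_j\hat y_j$, where $w_j=1-|j|/r$ for $|j|<r$, and $w_j=0$ at the other frequencies. It is a convolution of the outcomes with the Fej\'er kernel, so it takes values in $[-1,1]$. Its expected loss on segment $i$ is
\[
L-\sum_j(2w_j-w_j^2)E|\hat y_j|^2\le L-\frac{4d}{\pi^2}\sum_jw_j=L-\frac{4dr}{\pi^2}\le L-\frac{dn}5 .
\]

Put $f^{(-1)}=0$ and $h^i_l=f^{(i)}_{l+1}-f^{(i-1)}_{l+1}$. This defines an expert with the $2r-1\le n$ eigenvalues $e^{2\pi\ii j/L}$, $|j|<r$, and gain at most $2T$. It predicts $f^{(i)}$ on segment $i$. After the last segment, let the outcomes equal its forecasts. The regret, averaged over the signs, is at least $d(p+1)n/5$, so the same holds for some choice of the signs. $\triangle$

\medskip

The condition on the spectral radius cannot simply be dropped. Let $d=1$, let $y_t$ be independent uniform signs, and let $x_t=y_{t-1}$. The sequence $f_t=\sum_{l=0}^{T-t}2^{-l-1}y_{t+l}$ satisfies the first-order recursion $f_t=2f_{t-1}-x_t$ with $|f_1|\le1$. Its expected loss is at most $1/3$ per step, so every learner has expected regret at least $2T/3$ against such recursions.

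\section{Long-Term Forecasting of Time Series}\label{series}

We now turn to interval forecasts. Let $y_1,\dots,y_{T+d}\in[-1,1]$ be a time series, with $y_t=0$ for $t\le0$. At step $t$ the learner observes $y_t$ and issues forecasts $\gamma_{t,1},\dots,\gamma_{t,d}$ of $y_{t+1},\dots,y_{t+d}$. As in \cite{KVB}, the loss is averaged over the interval. In this section $z$ also denotes the backward shift, so that power series act on sequences.

An \emph{ARIMA model of order $n$} is a pair of real polynomials $\Phi,\Theta$ of degree at most $n$, with $\Phi(0)=\Theta(0)=1$ and no zeros in the open unit disc. It postulates that $\Phi(z)y$ equals $\Theta(z)$ applied to white noise. Ordinary and seasonal differences are included in $\Phi$, and both polynomials may have zeros on the unit circle. Write
\[
\Theta=\Phi E_s+z^sG_s,
\]
where $E_s$ is the Taylor polynomial of $\Theta/\Phi$ of degree $s-1$. Then $G_s$ is a polynomial of degree less than $n$. The standard forecast of the model for $s$ steps ahead, with zero initial conditions, is $f_{t,s}=((G_s/\Theta)y)_t$; see \cite{Ast}.

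\medskip

{\bf Algorithm 2}
{\small
\medskip\hrule\hrule\medskip

\noindent Given $\kappa\ge1$, start $d$ copies of Algorithm~1 with $p=1$ and $H=8T\kappa^2$. Copy $s$ uses the horizon $s$.

\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Observe $y_t$. Pass it to each copy $s<t$ as the outcome of its step $t-s$.
\item Pass $y_t$ to each copy $s$ as the signal, and issue its forecast as $\gamma_{t,s}$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

\begin{theorem}\label{arima}
Consider any series in $[-1,1]$ and any ARIMA model of order $n$ such that $1/\kappa\le|\Theta/\Phi|\le\kappa$ for $|z|\le1-1/T$. Then Algorithm~2 satisfies
\[
\sum_{t=1}^T\frac1d\sum_{s=1}^d\big((y_{t+s}-\gamma_{t,s})^2-(y_{t+s}-f_{t,s})^2\big)\le Cdn\ln^4(\kappa T)\ln^3T .
\]
With $\kappa=(2T)^n$, the algorithm runs in time polynomial in $n$ and $T$, and its regret against every ARIMA model of order $n$ is at most $Cdn^5\ln^7T$.
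\end{theorem}
{\it Proof}. On the circle $|z|=1-1/T$, Cauchy's estimate gives $|E_s|\le s\kappa$, and $|z|^{-s}\le4$. On this circle, therefore,
\[
|G_s/\Theta|=|z|^{-s}\,|1-E_s\Phi/\Theta|\le4(1+T\kappa^2)\le8T\kappa^2 .
\]
By the maximum principle, the pair $h^0=0$, $h^1=G_s/\Theta$ is an expert of order $n$ and gain at most $H$. Apply Theorem~\ref{main} to each copy and average over $s$.

For $|z|\le1-1/T$, each factor $1-az$ of $\Phi$ or $\Theta$ has modulus between $1/T$ and $2$. So every model of order $n$ satisfies the condition with $\kappa=(2T)^n$. $\triangle$

\medskip

{\bf Growing series and the Kalman filter.} The output of a marginally stable system may grow polynomially in $T$. Rescaling it to $[-1,1]$ would cost a polynomial factor in the regret. For one-step prediction this is avoided by subtracting a rough forecast first.

Call a real polynomial $U$ \emph{admissible} if $\deg U\le r$, $U(0)=1$, and the absolute values of its coefficients sum to at most $a$.

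\begin{corollary}\label{kalman}
Let $r$ and $a,Y,H\ge1$ be given. Suppose that $|y_t|\le Y$ and $|(Uy)_t|\le1$ for all $t\le T$, where $U$ is an unknown admissible polynomial. Then a polynomial-time algorithm predicts $y_t$ from the past with regret at most
\[
Ca^2n\ln^7(THY)
\]
against every expert of order $n$ and gain at most $H$ with the signal $y_{t-1}$.
\end{corollary}
{\it Proof}. At step $t$, use linear programming to find an admissible $\hat U$ with $|(\hat Uy)_s|\le2$ for all $s<t$. The slack between $1$ and $2$ allows the data in this program to be rounded to $O(\ln(2aY))$ bits. The number $c_t=y_t-(\hat Uy)_t$ depends only on past values, and $|c_t|\le aY$. Since $U\hat Uy=\hat UUy$ and $U(0)=1$,
\[
|y_t-c_t|=|(\hat Uy)_t|\le2(a-1)+a\le3a .
\]
Run Algorithm~1 with $d=1$, the signals $(y_{t-1}/Y,\ c_t/(aY))$ and the outcomes $(y_t-c_t)/(3a)$. Predict $c_t+3a\gamma_t$. For any expert $f$ as in the statement, $(f_t-c_t)/(3a)$ is the forecast of an expert of order $n$ and gain at most $HY$ in the new problem. The regret is multiplied by $9a^2$, and Theorem~\ref{main} applies. $\triangle$

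\medskip

Suppose that $y$ is the output of an $r$-dimensional linear system with Gaussian noise, whose transition matrix $A$ has spectral radius at most one. Take $U(z)=\det(I-zA)$. By the Cayley--Hamilton theorem, $Uy$ is a finite moving average of the noise after the first $r$ steps. With high probability it is $O(\sqrt{\ln T})$ throughout, while $y$ grows at most polynomially. After rescaling, Corollary~\ref{kalman} gives polylogarithmic regret against the steady-state Kalman filter. The eigenvalues of the filter may be complex, and they enter the bound only through $\ln H$.

\section{Conclusion}

We have shown that the pool of all linear predictors of order $n$ with spectral radius at most one can be matched in polynomial time. The regret for $d$ steps ahead is $dn$ times a factor polylogarithmic in $T$ and the gain. The data may be adversarial, and no spectral gap, symmetry or diagonalizability is required. In particular, a learner can compete with all ARIMA models of a given order without selecting a finite pool of them in advance.

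Two gaps remain. The seventh power of the logarithm comes from our partition of unity, and we do not know whether regret $O(dn\ln(TH))$ is attainable in polynomial time. Also, the cost of a step is at least linear in $T$, and the constants in the analysis are large. It is open whether comparable regret is possible with a cost per step polynomial in $n$ and $\ln T$.

\appendix

\section{Auxiliary results}\label{aux}

We keep the notation $m$, $\eps$, $K$, $M_k$, $\omega_k$ and $\cP_v$ of Section~\ref{alg}. Put $\sigma=2^{-K}$, so that $1/(2T)<\sigma\le1/T$.

\begin{lemma}\label{split}
Let $n\ge1$, and let $a_1,\dots,a_n$ be complex numbers with $|a_\nu|(1+\sigma)<1$. There are a set $\cV$ of at most $8mT$ bands and bounded functions $\varphi_v$, $v\in\cV$, on the unit circle with the following properties.
\begin{enumerate}
\item[\rm(i)] $\sum_{v\in\cV}|v|\le Cnm^3K^2$.
\item[\rm(ii)] $|1-\sum_v\varphi_v|\le2K\eps$ and $\sum_v|\varphi_v|^2\le36K$ almost everywhere.
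\item[\rm(iii)] Let $h=P/\prod_\nu(1-a_\nu z)$, where $\deg P\le n$, and let $|h(z)|\le H$ for $|z|\le1+\sigma$. Then for every $v\in\cV$ there is $h_v\in\cP_v$ such that
\[
\|h_v-h\varphi_v\|_2\le CHm^2T^2\eps .
\]
\end{enumerate}
\end{lemma}
{\it Proof}. We first define an analytic function which is large wherever $h$ fails to have a bounded extension to distance $\delta$ outside the unit circle. We then turn it into a cutoff, and split the differences of consecutive cutoffs along radii on which they are small.

{\bf Locating the poles.} For $0<\delta\le1$ and $|z|\le1+\delta$ put
\[
w_\nu=1+2\delta-a_\nu z,\qquad F_\delta(z)=\sum_{\nu=1}^n\frac\delta{w_\nu},\qquad F^*_\delta(z)=\sum_{\nu=1}^n\frac\delta{|w_\nu|}.
\]
Since $\Re w_\nu\ge\delta+1-|a_\nu|$, we have
\begin{equation}\label{re}
\Re F_\delta(z)\ge\sum_{\nu=1}^n\frac{\delta^2+\delta(1-|a_\nu|)}{|w_\nu|^2}>0 .
\end{equation}
In particular, $|dF_\delta/dz|\le\sum_\nu\delta/|w_\nu|^2\le\Re F_\delta/\delta$. Hence
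\begin{equation}\label{lip}
\ln\Re F_\delta\ \mbox{ is $(1/\delta)$-Lipschitz on the disc }|z|\le1+\delta .
\end{equation}
For $\delta\le1/2$, passing from $\delta$ to $2\delta$ replaces $w_\nu$ by $w_\nu+2\delta$. This increases the real part, and $|w_\nu|\le|w_\nu+2\delta|\le3|w_\nu|$. Therefore, for $|z|\le1+\delta$,
\begin{equation}\label{double}
\Re F_{2\delta}\ge\tfrac29\Re F_\delta,\qquad\max\{|F_\delta|,|F_{2\delta}|\}\le2F^*_\delta .
\end{equation}

Let $h$ be as in (iii), and let $1\le|z|\le1+\delta$. We claim that
\begin{equation}\label{ext}
\Re F_\delta(z)\le\tfrac1{16}\quad\Longrightarrow\quad h\mbox{ is analytic at }z\mbox{ and }|h(z)|\le3H .
\end{equation}
Indeed, (\ref{re}) gives $|w_\nu|\ge4\delta$, and so $|1-a_\nu z|\ge|w_\nu|/2>0$. The function $P(z)/\prod_\nu(z-\bar a_\nu)$ is analytic for $|z|\ge1$, including infinity, and has modulus $|h|\le H$ on the unit circle. By the maximum principle,
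\begin{align*}
|h(z)|^2&\le H^2\prod_\nu\Big|\frac{z-\bar a_\nu}{1-a_\nu z}\Big|^2
=H^2\prod_\nu\Big(1+\frac{(|z|^2-1)(1-|a_\nu|^2)}{|1-a_\nu z|^2}\Big)\\
&\le H^2\exp\Big(24\sum_\nu\frac{\delta(1-|a_\nu|)}{|w_\nu|^2}\Big)\le e^{3/2}H^2 .
\end{align*}
The last step uses (\ref{re}) again. This proves (\ref{ext}).

{\bf Analytic cutoffs.} Put $\rho=1-1/m$ and
\[
\Upsilon(\zeta)=1-\Big(\frac{1-\zeta}{1-\rho\zeta}\Big)^m,\qquad|\zeta|\le1 .
\]
The fraction maps the unit disc onto the disc with diameter $[0,2/(1+\rho)]$, and $(2/(1+\rho))^m=(1-\frac1{2m})^{-m}\le2$. Thus $|\Upsilon|\le3$. Since $\Upsilon(0)=0$, the Schwarz lemma gives $|\Upsilon(\zeta)|\le3|\zeta|$. Since $|1-\rho\zeta|\ge1/m$, we also have $|1-\Upsilon(\zeta)|\le(m|1-\zeta|)^m$.

For $1\le k<K$ and $\delta=2^{-k}$ define
\[
\chi_k=\Upsilon\big(\exp(-540mF_\delta)\big).
\]
This function is analytic and bounded by $3$ on the closed disc $|z|\le1+\delta$. Put $\tau=1/(3000m^2)$. Using $|1-e^{-w}|\le|w|$ for $\Re w\ge0$, and $1080/3000<1/e$, we get
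\begin{equation}\label{cut}
|\chi_k|\le3\eps\ \mbox{ if }\ \Re F_\delta\ge\tfrac1{540},\qquad\quad
|1-\chi_k|\le\eps\ \mbox{ if }\ |F_\delta|\le2\tau .
\end{equation}
Put $\chi_0=0$, $\chi_K=1$, and $u_k=\chi_k-\chi_{k-1}$ for $1\le k\le K$. Then $\sum_ku_k=1$, and $u_k$ is analytic and bounded by $6$ for $|z|\le1+2^{-k}$.

{\bf The bands.} Fix $k$, and write $\delta=2^{-k}$ and $M=M_k=2m/\delta$. Divide the disc of radius $1+\delta$ into the closed sectors
\[
S_j=\{se^{\ii\alpha}:\ 0\le s\le1+\delta,\ |\alpha-2\pi j/M|\le\pi/M\},\qquad j\in\mathbb Z/M\mathbb Z .
\]
Call $j$ \emph{active} if $\max_{S_j}F^*_\delta>\tau$. For $k=1$ every index is active, since $F^*_\delta\ge1/7$. For $k\ge2$ we can apply (\ref{double}) and (\ref{cut}). In all cases,
\begin{equation}\label{passive}
|u_k|\le2\eps\ \mbox{ on }S_j\mbox{ if $j$ is not active.}
\end{equation}

To count the active indices, fix $\nu$ and a sector containing the direction of $\bar a_\nu$ (any sector if $a_\nu=0$). If $z$ makes an angle $\alpha\in[0,\pi]$ with this direction, then $|w_\nu|\ge\max\{\delta,\alpha/\pi\}$. So $\delta/|w_\nu|\le1$ everywhere. On a sector at cyclic distance $l+1\ge2$ from the fixed one, $\alpha\ge2\pi l/M$, and hence $\delta/|w_\nu|\le m/l$. Summing over the sectors and over $\nu$,
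\[
\sum_j\max_{S_j}F^*_\delta\le n\Big(3+2\sum_{l=1}^M\min\{1,m/l\}\Big)\le CnmK .
\]
Thus at most $CnmK/\tau$ indices are active, which is $O(nm^3K)$.

Let $\cV$ consist of all pairs $v=(k,J)$, where $1\le k\le K$ and $J$ is a maximal cyclic run of active indices at level $k$. The run may be the whole circle. There are at most $\sum_kM_k\le8mT$ such pairs, and (i) holds.

Define $\varphi_v=u_k$ on the part of the unit circle which lies in $\bigcup_{j\in J}S_j$, and $\varphi_v=0$ elsewhere. At each level these arcs are disjoint. So (ii) follows from $\sum_ku_k=1$, the bound $|u_k|\le6$, and (\ref{passive}).

{\bf Approximation by polynomials.} Fix $v=(k,J)\in\cV$, and let $h$ be as in (iii). The \emph{cell} of $j$ is the set $S_j\cap\{|z|\ge1+\sigma\}$. Its diameter is at most $\delta+4\pi/M\le2\delta$. Call the cell \emph{bad} if $k<K$ and $\Re F_\delta>1/16$ at some point of it. Otherwise call it \emph{good}.

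Throughout a bad cell, (\ref{lip}) and (\ref{double}) give $\Re F_\delta\ge e^{-2}/16>1/120$ and $\Re F_{2\delta}\ge1/540$. By (\ref{cut}),
\begin{equation}\label{bad}
|u_k|\le6\eps\ \mbox{ on every bad cell.}
\end{equation}
Let $S'_j=S_j$ if the cell of $j$ is good, and $S'_j=S_j\cap\{|z|\le1+\sigma\}$ if it is bad. By (\ref{ext}) and the assumption on $h$, the function $h$ is analytic and $|h|\le3H$ on every $S'_j$. This includes the case $k=K$, where $\delta=\sigma$.

Add the positively oriented boundaries of the sectors $S'_j$, $j\in J$, and cancel the common segments. Write the result as $\Gamma_1+\Gamma_2$, where $\Gamma_1$ consists of the outer arcs, of radius $1+\delta$, of the sectors with good cells. Every point of $\Gamma_2$ lies in a bad cell or in a sector that is not active. So (\ref{passive}) and (\ref{bad}) give
\[
|hu_k|\le18H\ \mbox{ on }\Gamma_1,\qquad|hu_k|\le18H\eps\ \mbox{ on }\Gamma_2 .
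\]
Moreover, $\Gamma_2$ is contained in the union of the circle $|\zeta|=1+\sigma$ and $M$ radii of length at most $2$. Put
\[
I_b(z)=\frac1{2\pi\ii}\int_{\Gamma_b}\frac{h(\zeta)u_k(\zeta)}{\zeta-z}\,d\zeta,\qquad b=1,2 .
\]
Cauchy's formula, applied to each $S'_j$, shows that
\begin{equation}\label{cauchy}
I_1+I_2=h\varphi_v
\end{equation}
at all points of the unit circle that do not lie on the sides of the sectors.

We first show that $I_2$ is small. As a function of $z$, the kernel $1/(\zeta-z)$ has norm $|1-|\zeta|^2|^{-1/2}$ in $L^2$. The integral of this norm is at most $3$ along a radius, and at most $4\pi\sqrt T$ along the circle $|\zeta|=1+\sigma$. By Minkowski's inequality,
\begin{equation}\label{e1}
\|I_1-h\varphi_v\|_2=\|I_2\|_2\le CH\eps(M+\sqrt T).
\end{equation}
For $j\notin J$, the point $\omega_k^j$ is at distance at least $\sin(\pi/M)\ge2/M$ from $\Gamma_2$, and $\varphi_v(\omega_k^j)=0$. Since $\Gamma_2$ has length at most $CM$, (\ref{cauchy}) gives
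\begin{equation}\label{e2}
|I_1(\omega_k^j)|=|I_2(\omega_k^j)|\le CH\eps M^2\qquad\mbox{for }j\notin J.
\end{equation}

Next, $I_1$ is analytic for $|z|<1+\delta$, and its $l$th Taylor coefficient has modulus at most $18H(1+\delta)^{-l}$. Let $P_1$ be its Taylor polynomial of degree $M-1$. Since $(1+\delta)^{-M}\le2^{-\delta M}=4^{-m}\le\eps$,
\begin{equation}\label{e3}
|I_1-P_1|\le CH\eps/\delta\ \mbox{ on the unit circle.}
\end{equation}

Finally, let $P_2$ be the polynomial of degree less than $M$ which equals $P_1$ at $\omega_k^j$ for $j\notin J$ and vanishes at $\omega_k^j$ for $j\in J$. By (\ref{e2}), (\ref{e3}) and the discrete Parseval identity, $\|P_2\|_2\le CH\eps M^2$. The polynomial $h_v=P_1-P_2$ belongs to $\cP_v$. Combining the bound on $P_2$ with (\ref{e1}), (\ref{e3}) and $M\le4mT$, we obtain
\[
\|h_v-h\varphi_v\|_2\le CHm^2T^2\eps ,
\]
which is (iii). $\triangle$

\end{document}
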